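# Minimax Optimal Transport over Mahalanobis Costs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax optimal transport (OT) seeks a coupling that is cheap for every cost in a convex set. For Mahalanobis costs on $\mathbb R^d$, Dhouib et al. (2020) solve it with a number of OT problems that they bound exponentially in $d^2$. General convex optimization methods reduce this number to a power of $d$. We remove the dimension from the leading term. For measures with $m$ and $n$ atoms, we compute a plan and a worst-case metric of relative accuracy $\varepsilon$ in time $(mn+(m+n)d^2+d^4)(mn)^{o(1)}\varepsilon^{-O(1)}$. This holds for every Schatten ball, centered or not, and for every subspace robust Wasserstein distance. The term $d^4$ is unnecessary for the Frobenius and trace-norm balls. In contrast, for any fixed finite Schatten exponent, a method that mixes vertex solutions of OT problems may need $\Omega(d)$ of them.

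## 1. Introduction

An OT distance is only as meaningful as its ground cost. One way to avoid committing to a cost is to let an adversary choose it from a set $\mathcal C$. When $\mathcal C$ consists of Mahalanobis costs, this gives the subspace robust Wasserstein (SRW) distances of Paty & Cuturi (2019) and the Schatten-norm problems of Dhouib et al. (2020).

The convergence theorem of Dhouib et al. (2020, Proposition 3) says that their cutting-set method reaches error $\eta$ within $(1+R/\eta)^{\dim\mathcal C+1}$ iterations, where $R$ depends on the scale of the costs. Each iteration solves an OT problem, and $\dim\mathcal C$ can equal $d(d+1)/2$. A single OT problem can now be solved in time $(mn)^{1+o(1)}$ (Chen et al., 2022), which raises the question of how much robustness really costs.

We show that for Mahalanobis costs, at fixed relative accuracy and with $m\asymp n\ge d^2$, it costs only a factor $n^{o(1)}$. Our contributions are as follows. First, we give smooth versions of the robust objectives whose nearby gradients have a common, almost feasible upper bound. Second, we design a descent method that lets most entries of the cost matrix become outdated, and we prove that it still converges and certifies its answer. Finally, we give an instance that separates this method from cutting-set methods.

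Section 2 collects background. Section 3 states the main theorem and describes the algorithm, and Section 4 contains the separation. Complete proofs are in the supplementary material at the end.

## 2. Preliminary Knowledge

**Optimal transport** Let $\mu_1,\mu_2$ be probability measures supported on $x_1,\dots,x_m$ and $y_1,\dots,y_n$ in $\mathbb R^d$, and let $\Pi$ be their transportation polytope. We call the $N=mn$ pairs $e=(i,j)$ *edges*, and write
$$v_e=x_i-y_j,\qquad V_P=\sum_eP_ev_ev_e^T,\qquad \mathrm{OT}(C)=\min_{P\in\Pi}\langle C,P\rangle .$$
For arrays indexed by edges, inequalities, maxima and absolute values are entrywise. For $d\times d$ matrices, $\preceq$ is the semidefinite order and $\|\cdot\|_p$ is the Schatten norm. Throughout, $1/p+1/q=1$.

**Minimax OT** Fix a base cost $C\ge0$ and put $C^M_e=C_e+v_e^TMv_e$. For a compact convex set $\mathcal M$ of positive semidefinite matrices, the robust Kantorovich problem over $\mathcal C=\{C^M:M\in\mathcal M\}$ is
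$$\mathrm{RKP}=\min_{P\in\Pi}f(P),\qquad f(P)=\langle C,P\rangle+\psi(V_P),\qquad \psi(V)=\max_{M\in\mathcal M}\langle M,V\rangle .$$
We have $\mathrm{OT}(C^M)\le\mathrm{RKP}\le f(P)$ for all $M\in\mathcal M$ and $P\in\Pi$.

**Dynamic min-ratio cycles** A *circulation* is an $m\times n$ array with zero row and column sums. We use the following data structure of Chen et al. (2024, Theorem 3.8). See also Cui et al. (2026, Lemma 4.2) for its interface with exact flow queries.

**Fact 1.** *There are $\kappa=N^{-o(1)}\le1$ and a deterministic data structure with the following behavior. It takes parameters $\gamma,\sigma>0$ and stores a flow $P$, gradients $g$ and positive lengths $\ell$, where $|g|$, $\ell^{\pm1}$, $\gamma^{\pm1}$ and $\sigma^{\pm1}$ stay bounded by $N^{O(1)}$. One can read an entry $P_e$, update a pair $(g_e,\ell_e)$, or call* Step, *which does one of two things:*

- *It certifies that $\langle g,\Delta\rangle\ge-\gamma\langle\ell,|\Delta|\rangle$ for every circulation $\Delta$.*
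- *It adds to $P$ a circulation $\Delta$ with $\langle g,\Delta\rangle=-\kappa\gamma\sigma$ and $\langle\ell,|\Delta|\rangle\le\sigma$. It then reports a set of edges that contains every $e$ whose flow has changed by more than $\sigma/\ell_e$ since its last update or report.*

*In total, $s$ calls to* Step *report at most $sN^{o(1)}$ edges. Initialization and $s'$ operations take time $(N+s')N^{o(1)}$.*

**Other related work** Paty & Cuturi (2019) and Jawanpuria et al. (2020) use supergradient and Frank–Wolfe methods, with one possibly regularized OT problem per iteration. For relative error, the cutting-plane method of Jiang et al. (2020) needs $\tilde O(d^2)$ OT problems. For the trace-norm ball, matrix multiplicative weights (Arora & Kale, 2007) need $\tilde O(d)\varepsilon^{-O(1)}$ of them. These bounds all multiply $mn$ by a power of $d$. The closest almost-linear result that we know in the literature on non-separable flow objectives is the multicommodity algorithm of Chen et al. (2025), where each variable enters one explicit coupling constraint. Here there are infinitely many constraints, and merely writing down the map $P\mapsto V_P$ takes about $Nd^2$ numbers.

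Our descent is modeled on the $\ell_1$ interior point method of Chen et al. (2022). Spectral smoothing follows Nesterov (2007), and sketching a matrix square root follows Arora & Kale (2007). The binary refresh schedule goes back to Bentley & Saxe (1980) and resembles the proactive resampling of Bernstein et al. (2022).

## 3. Robust Optimal Transport at the Price of One Transport Problem

### 3.1. Problem formulation

For $r>0$, we consider the sets
$$\text{(S)}\quad\mathcal M=\{M\succeq0:\|M\|_p\le r\},\qquad\qquad \text{(K)}\quad\mathcal M=\{0\preceq M\preceq rI:\operatorname{Tr}M\le rk\},$$
where $p\in[1,\infty]$ and $k\in\{1,\dots,d\}$. Case (S) gives $\psi=r\|\cdot\|_q$ and covers the families (5) and (9) of Dhouib et al. (2020). In case (K), $\psi/r$ is the sum of the $k$ largest eigenvalues, as in SRW.

We count operations on real numbers, and we charge $\tilde O(d^3)$ for diagonalizing a matrix and evaluating the spectral functions of Section 3.2. The notation $\hat O$ hides a factor $N^{o(1)}\varepsilon^{-O(1)}$ that is uniform in $p$ and $k$.

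**Theorem 1.** *Let $3\le U\le N^{O(1)}$, and suppose that $\varepsilon\in(0,1)$ and all atom weights are at least $1/U$. Put $\lambda_0=\max_e(C_e+r|v_e|^2)$. In cases* (S) *and* (K), *a randomized algorithm finds, with probability at least $1-1/N$, a plan $P\in\Pi$ and a matrix $M\in\mathcal M$ such that*
$$f(P)-\mathrm{OT}(C^M)\le\varepsilon\max\{\mathrm{RKP},\lambda_0/U\},$$
*in time*
$$\hat O\big(mn+(m+n)d^2+d^4\big).$$
*In case* (S) *with $q\in\{2,3,\dots\}\cup\{\infty\}$, the time is $\hat O(mn+(m+n)d^2)$.*

The marginals are exact, and the error is purely relative whenever $\lambda_0/\mathrm{RKP}$ is polynomially bounded. The term $mn$ is the size of $C$, while $(m+n)d^2$ is the usual cost of forming one covariance matrix of the data.

Section E reduces the theorem to the following **normalized setting**.

- We have $2\le d\le m+n$, and $\varepsilon$ is below a small absolute constant.
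- In case (S), $r=d^{-1/q}$ and $p,q\le q_0:=\lceil\varepsilon^{-1}\log(ed)\rceil$. In case (K), $r=1/k$ and $k<d$.
- All $C_e$ and $|v_e|$ are at most $N^{O(1)}$, and we know $w$ with $|v_e|^2\le dw_e\le2|v_e|^2$.
- We know $P^{\rm in}\in\Pi$ with $f(P^{\rm in})\le2$ and $P^{\rm in}\ge U^{-4}$.

In this setting $\psi(I)=1$, $I/d\in\mathcal M$, $1/d\le r\le1$ and $r\|V\|_\infty\le\psi(V)$ for $V\succeq0$. Every $M\in\mathcal M$ satisfies $\operatorname{Tr}M\le1$ and $M\preceq rI$. The goal is an additive gap $O(\varepsilon)$.

### 3.2. Choice of the smooth objective

**Schatten balls** Put $W=V+\varepsilon I$ and
$$\Psi(V)=\psi(W),\qquad M(V)=d^{-1}\big(W/\Psi(V)\big)^{q-1}.$$

**Subspace robust costs** Put $\beta=\varepsilon^{-1}\log(ed)$ and
$$\Psi(V)=\min_{\theta\in\mathbb R}\Big\{\theta+\frac1{k\beta}\operatorname{Tr}\log\big(I+e^{\beta(V-\theta I)}\big)\Big\},\qquad M(V)=\frac1k\big(I+e^{-\beta(V-\theta I)}\big)^{-1}.$$
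In the second formula $\theta$ is the minimizer, which is characterized by $\operatorname{Tr}M(V)=1$.

In both cases $\Psi$ is convex, with gradient $M(V)\in\mathcal M$. Hence $F(Q)=\langle C,Q\rangle+\Psi(V_Q)$ has gradient $C^{M(V_Q)}$. We write
$$D(V',V)=\Psi(V')-\Psi(V)-\langle M(V),V'-V\rangle\ge0 ,$$
and $D(Q',Q)=D(V_{Q'},V_Q)$ for the corresponding Bregman divergence of $F$.

**Proposition 1.** *There is $L=(\varepsilon^{-1}\log d)^{O(1)}\ge1$ such that the following hold for positive semidefinite arguments.*

1. *$\psi(V)\le\Psi(V)\le\langle M(V),V\rangle+\varepsilon$.*
2. *If $Q\ge0$, $Q+H\ge0$, $f(Q)\le4$ and $V_{|H|}\preceq\eta(V_Q+I)$ with $\eta\le1/L$, then $D(Q+H,Q)\le L\eta\langle\nabla F(Q),|H|\rangle$.*
3. *If $V\preceq\hat V\preceq V+\zeta I$, then $\|M(\hat V)^{1/2}-M(V)^{1/2}\|_\infty\le L\sqrt r\,\zeta$.*
4. *Suppose that $D(V_j,V_0)\le\eta$ and $V_j\preceq\hat V_j\preceq V_j+\eta I$ for $0\le j<h$. From the $\hat V_j$ one can compute, in time $\tilde O(hd^3)$, a matrix $\bar M\in\mathcal M$ with $M(\hat V_j)\preceq(1+\varepsilon+Lh\sqrt\eta)\bar M$ for all $j$.*

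*Proof idea.* Point 2 comes from a trace inequality of Araki. For point 4, we bound distances in trace norm and build the upper bound through an operator monotone change of variables. See Section A. □

Point 4 is what allows different edges to be priced with different metrics: one feasible metric almost dominates all of them.

### 3.3. Proposed optimization strategy

We decrease $\Phi=F+B$, where
$$B(P)=\alpha\sum_e\Big(\log\frac1{P_e}+\frac{\varepsilon U^{-4}}{P_e}\Big),\qquad\alpha=\frac{\varepsilon}{5N\log U},\qquad b=-\nabla B .$$
Both $F$ and $B$ are nonnegative on $\Pi$, and $\Phi(P^{\rm in})\le2+2\varepsilon\le3$. The parameters are
$$h=1+\lceil\log_2d\rceil,\qquad T=2^{h-1},\qquad\gamma=\frac\varepsilon h,\qquad\delta=\frac{\kappa\gamma}{50},$$
$$\xi=\Big(\frac\delta{Lh}\Big)^2,\qquad J=\Big\lceil\frac2{\alpha T}\Big\rceil,\qquad\sigma=\frac\xi{TJ},\qquad\zeta=\frac{\xi}{8L\sqrt{rd}} .$$

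The algorithm runs in *epochs* of $T$ *rounds*, with $J$ steps per round. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Put $A(0)=\{0\}$ and $A(t)=\{t\}\cup A(t^-)$. For $t\le T$ we have $|A(t)|\le h$, and $t$ lies in at most $h$ of the intervals $(u^-,u]$ with $u\le T$.

After round $t$ the algorithm holds a positive approximation $Q^t$ of the current plan, which need not belong to $\Pi$. Let $c^t=\nabla F(Q^t)$. A *valid estimate of index $t$* consists of a matrix $\hat V^t$ and an implicitly stored array $\tilde c^t$ such that
$$V_{Q^t}\preceq\hat V^t\preceq V_{Q^t}+\zeta I,\qquad\big|\tilde c^t-C^{M(\hat V^t)}\big|\le\tfrac\xi4\,C^{M(\hat V^t)} .\tag{1}$$

The operation Refresh$(e,s)$ records $\bar P_e\leftarrow P_e$, gives $e$ the *stamp* $s(e)\leftarrow s$, and sets
$$g_e\leftarrow\tilde c^s_e-b_e(\bar P),\qquad\ell_e\leftarrow b_e(\bar P)+w_e+\sum_{u\in A(s)}\tilde c^u_e .$$

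**Algorithm 1** Descent with lazily refreshed costs

Start from $P=P^{\rm in}$ and repeat the following epoch.

1. Set $Q^0=P$ and build estimate $0$. Call Refresh$(e,0)$ for all $e$, and initialize the structure of Fact 1.
2. For $t=1,\dots,T$:
   - Call Step $J$ times. After each call, apply Refresh$(e,t-1)$ to every reported edge. If a call returns a certificate, go to **Output**.
   - Let $R_t$ be the set of edges reported in rounds $t^-+1,\dots,t$, except that $R_T$ contains all edges. Set $Q^t=P$ on $R_t$ and $Q^t=Q^{t-1}$ elsewhere.
   - If $t<T$, build estimate $t$ and call Refresh$(e,t)$ for all $e\in R_t$.

**Output.** Compute $\bar M$ from $(\hat V^s)_{s\in A(t-1)}$ by Proposition 1(4). Return the plan $Q^0$, the matrix $M^\circ=(1-\varepsilon)\bar M+\varepsilon I/d$, and the number $\lambda'=\langle C,Q^0\rangle+\psi(\hat V^0)$.

### 3.4. Stability of outdated costs and convergence

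The stored cost of an edge may be far from its current cost. The next two results show that these errors are harmless in total.

**Proposition 2.** *Consider an epoch with $\Phi(Q^0)\le3$. If rounds $1,\dots,t$ are complete and the estimates of indices below $t$ are valid, then*
$$F(Q^t)\le4,\qquad D(Q^t,Q^0)\le8\xi,\qquad\sum_{u=1}^t\langle w,|Q^u-Q^{u-1}|\rangle\le4\xi .$$

*Proof idea.* Only a fraction $\xi$ of the mass of an edge moves at an outdated cost before the edge is refreshed. Smoothness bounds the resulting error by Bregman divergences over dyadic intervals. These divergences are in turn bounded by the distance traveled plus the error itself. See Section B. □

**Proposition 3.** *With valid estimates, Algorithm 1 stops after $\hat O(1)$ epochs, and its output satisfies $Q^0\in\Pi$, $M^\circ\in\mathcal M$ and*
$$f(Q^0)\le\lambda'\le\mathrm{OT}(C^{M^\circ})+O(\varepsilon).$$
*Apart from building the estimates, it uses $\hat O(N+d^3)$ operations and evaluates $\hat O(N)$ entries $\tilde c^t_e$.*

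*Proof idea.* A complete epoch decreases $\Phi$ by at least $\kappa\gamma\xi/2$. When Step returns a certificate, all stored costs come from at most $h$ metrics, which Proposition 1(4) merges into one. See Section C. □

### 3.5. Building the estimates for different choices of $\mathcal C$

**Proposition 4.** *For any fixed $c>0$, valid estimates for one epoch can be built with failure probability at most $N^{-c}$ in time $\hat O(N+(m+n)d^2+d^4)$, so that each entry $\tilde c^t_e$ is evaluated in time $\hat O(1)$. In case* (S) *with integer $q$, the term $d^4$ can be omitted.*

*Proof idea.* We sample the changes of $V_{Q^t}$ and sketch the $m+n$ points instead of the $mn$ edges. See Section D. □

## 4. Comparison to Cutting-Set Methods

When initialized with vertices of $\Pi$ and run with an OT solver that returns vertices, the cutting-set and Frank–Wolfe methods output a mixture of the vertices they have seen. No better analysis can make the number of these vertices independent of $d$.

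**Proposition 5.** *In case* (S) *with $C=0$, $r=1$ and $p<\infty$, there is for every $d\ge2$ an instance with $m=n=d^2$ on which every mixture $P$ of $t$ vertices of $\Pi$ satisfies*
$$f(P)\ge\tfrac14(d/t)^{1/p}\,\mathrm{RKP}>0 .$$

*Proof idea.* A good plan must split one atom among many orthogonal directions, while a vertex sends it in only one. See Section F. □

For fixed $p$, such methods therefore need $\Omega(\sqrt n)$ OT problems of size $n\times n$ to reach a factor of two on these instances. Theorem 1 solves them to any fixed relative accuracy in total time $n^{2+o(1)}$.

## 5. Conclusion

For the Mahalanobis families of Dhouib et al. (2020) and for SRW, we obtained a running time whose leading term is that of a single OT problem. The result concerns a new algorithm and does not cover arbitrary convex sets of costs. Its dependence on $1/\varepsilon$ is polynomial, so cutting-plane methods remain preferable at very high accuracy. The hidden factors are large, and we make no claim about practical speed. It remains open whether the terms $(m+n)d^2$ and $d^4$ can be replaced by $(m+n)d$.

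---

# Supplementary Material

## A. Proof of Proposition 1

In case (K), write $S=kM(V)$, so that $0\prec S\prec I$ and $\operatorname{Tr}S=k$. Each point below holds for $L$ at least a polynomial in $\varepsilon^{-1}\log d$, and we take the largest of these polynomials.

**Point 1.** In case (S), $\psi(V)\le\psi(W)=\langle M(V),W\rangle\le\langle M(V),V\rangle+\varepsilon$.

In case (K), the bound $\log(1+e^y)\ge y_+$ gives $\Psi(V)\ge\min_\theta\{\theta+k^{-1}\operatorname{Tr}(V-\theta I)_+\}=\psi(V)$. With $\mathrm{Ent}$ the binary entropy, we also have
$$\Psi(V)=\langle M(V),V\rangle+(k\beta)^{-1}\operatorname{Tr}\mathrm{Ent}(S).\tag{2}$$
By concavity, $\operatorname{Tr}\mathrm{Ent}(S)\le d\,\mathrm{Ent}(k/d)\le k\log(ed)$, which gives the upper bound.

**Point 2.** Let $V=V_Q$ and $W=V+\varepsilon I$. Define a function $\phi$ and an exponent $s$ by
$$\text{(S)}\ \ \phi(x)=\frac{\Psi(V)^{1-q}x^q}{qd},\ \ s=q;\qquad\text{(K)}\ \ \phi(x)=\frac{\log(1+e^{\beta(x-\varepsilon-\theta)})}{k\beta},\ \ s=5\beta+2,$$
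where $\theta$ is the minimizer at $V$. Then $\phi$ is convex and increasing, $\phi'(W)=M(V)$, and
$$\Psi(V+V_H)-\Psi(V)\le\operatorname{Tr}\phi(W+V_H)-\operatorname{Tr}\phi(W).$$
This follows from the concavity of $y^{1/q}$ in case (S), and from keeping $\theta$ fixed in case (K).

Moreover, $x\phi''(x)\le(s-1)\phi'(x)$ for $x>0$. In case (S) this is an equality. In case (K), $\theta+\varepsilon\le\Psi(V)+\varepsilon\le5$, so $x\phi''/\phi'\le\beta x/(1+e^{\beta(x-5)})\le5\beta+1$. It follows that $\varphi(y)=\phi(y^{1/s})-\phi(0)$ is concave.

Araki (1990) proved that
$$\operatorname{Tr}\varphi\big((W^{1/2}YW^{1/2})^s\big)\le\operatorname{Tr}\varphi\big(W^{s/2}Y^sW^{s/2}\big)$$
for $W,Y\succeq0$ and $s\ge1$, whenever $\varphi$ is continuous and increasing, $\varphi(0)=0$, and $u\mapsto\varphi(e^u)$ is convex. Our $\varphi$ has these properties.

Let $H_\pm$ be the positive and negative parts of $H$, and put $X_\pm=W^{-1/2}V_{H_\pm}W^{-1/2}$ and $X=X_+-X_-$. Since $0\preceq X_\pm\preceq(\eta/\varepsilon)I$, for $L\ge2s/\varepsilon$ we have
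$$\|X\|_\infty\le1/s,\qquad X^2\preceq2X_+^2+2X_-^2\preceq(2\eta/\varepsilon)(X_++X_-).$$
We apply Araki's inequality with $Y=I+X$ and the concavity of $\operatorname{Tr}\varphi$ at $W^s$. We then use $(1+x)^s\le1+sx+s^2x^2$ for $|x|\le1/s$. This gives
$$\begin{aligned}\operatorname{Tr}\phi(W+V_H)-\operatorname{Tr}\phi(W)&\le s^{-1}\operatorname{Tr}\big[W\phi'(W)((I+X)^s-I)\big]\\&\le\operatorname{Tr}\big[W\phi'(W)(X+sX^2)\big]\\&\le\langle M(V),V_H\rangle+(2s\eta/\varepsilon)\langle M(V),V_{|H|}\rangle .\end{aligned}$$
As $C\ge0$, point 2 follows.

**Point 3.** In case (S), let $\hat W=\hat V+\varepsilon I$. Then $W\preceq\hat W\preceq(1+\zeta/\varepsilon)W$ and $1\le\Psi(\hat V)/\Psi(V)\le1+\zeta/\varepsilon$. The logarithm is operator monotone, so the logarithms of $M(V)^{1/2}$ and $M(\hat V)^{1/2}$ differ by at most $q\zeta/\varepsilon$ in norm. Duhamel's formula gives $\|e^X-e^Y\|_\infty\le\|X-Y\|_\infty\max(\|e^X\|_\infty,\|e^Y\|_\infty)$ for symmetric $X,Y$. Both square roots have norm at most $\sqrt r$, which proves the claim.

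In case (K), monotonicity of eigenvalues shows that the minimizers satisfy $\theta\le\hat\theta\le\theta+\zeta$. Thus $V-\theta I$ and $\hat V-\hat\theta I$ differ by at most $\zeta$ in norm. We have $M(V)^{1/2}=\sqrt r\,\chi(\beta(V-\theta I))$ with $\chi(y)=(1+e^{-y})^{-1/2}$. The derivative $\chi'$ is a Schwartz function, so its Fourier transform is integrable. Fourier inversion and $\|e^{iuX}-e^{iuY}\|_\infty\le|u|\|X-Y\|_\infty$ give $\|\chi(X)-\chi(Y)\|_\infty=O(\|X-Y\|_\infty)$, as required.

**Point 4.** Define a matrix of trace one by $\rho(V)=W^q/\operatorname{Tr}W^q$ in case (S), and by $\rho(V)=M(V)$ in case (K). Writing $\rho=\rho(V)$ and $\rho'=\rho(V')$, we first show that
$$\|\rho'-\rho\|_1^2\le L'D(V',V),\qquad L'=4q_0/\varepsilon.\tag{3}$$

In case (S), $M(V)=r\rho^{1/p}$ and $D(V',V)=\Psi(V')(1-\operatorname{Tr}\rho^{1/p}\rho'^{1/q})$, with $\Psi(V')\ge\varepsilon$. The refined Young inequality (Kittaneh & Manasrah, 2010) states that
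$$x/p+y/q-x^{1/p}y^{1/q}\ge(\sqrt x-\sqrt y)^2/\max(p,q)\qquad(x,y\ge0).$$
Sum it over pairs of eigenvalues of $\rho$ and $\rho'$, weighted by the squared inner products of their eigenvectors. This gives $D(V',V)\ge(\varepsilon/q_0)\|\rho^{1/2}-\rho'^{1/2}\|_2^2$. By Cauchy–Schwarz, $\|\rho-\rho'\|_1\le2\|\rho^{1/2}-\rho'^{1/2}\|_2$, and (3) follows.

In case (K), let $S'=kM(V')$ and $\mathrm{KL}(X,Y)=\operatorname{Tr}X(\log X-\log Y)$. From (2) and $\beta(V'-\theta'I)=\log S'-\log(I-S')$, we obtain
$$k\beta\,D(V',V)=\mathrm{KL}(S,S')+\mathrm{KL}(I-S,I-S').$$
The quantum Pinsker inequality states that $\mathrm{KL}(X,Y)\ge\|X-Y\|_1^2/(2\operatorname{Tr}X)$ for positive definite matrices of equal trace. Hence $\|\rho-\rho'\|_1^2\le2\beta D(V',V)$, which implies (3).

By convexity, $D(\hat V_j,V_j)\le\langle M(\hat V_j)-M(V_j),\hat V_j-V_j\rangle\le\eta$. Therefore the matrices $\rho_j=\rho(\hat V_j)$ satisfy
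$$\omega:=\sum_j\|\rho_j-\rho_0\|_1\le3h\sqrt{L'\eta}.$$

In case (S), let $\bar\rho=\rho_0+\sum_j(\rho_j-\rho_0)_+$. Then $\rho_j\preceq\bar\rho$ and $\operatorname{Tr}\bar\rho\le1+\omega$. Since $y^{1/p}$ is operator monotone, the matrix $\bar M=r(\bar\rho/\operatorname{Tr}\bar\rho)^{1/p}\in\mathcal M$ satisfies $M(\hat V_j)\preceq(1+\omega)\bar M$.

In case (K), let
$$\Omega_j=\big((1+\varepsilon)I-k\rho_j\big)^{-1},\qquad\bar\Omega=\Omega_0+\sum_j(\Omega_j-\Omega_0)_+,\qquad\bar S=(1+\varepsilon)I-\bar\Omega^{-1}.$$
Inversion reverses the order, so $k\rho_j\preceq\bar S\preceq(1+\varepsilon)I$. Two applications of the resolvent identity give
$$\|\bar S-k\rho_0\|_1\le4\sum_j\|\Omega_j-\Omega_0\|_1\le4k\omega/\varepsilon^2 .$$
Thus $\bar M=\bar S/\max\{(1+\varepsilon)k,\operatorname{Tr}\bar S\}$ belongs to $\mathcal M$ and satisfies $M(\hat V_j)\preceq(1+\varepsilon+4\omega/\varepsilon^2)\bar M$. □

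## B. Proof of Proposition 2

We use the relation $Lh\sqrt\xi=\delta\le\varepsilon/100$ throughout.

**A consequence of smoothness.** Let $Q,Q'\ge0$, $f(Q)\le4$ and $0\le G\le\sqrt\xi\,Q$. Then
$$\langle|\nabla F(Q)-\nabla F(Q')|,G\rangle\le D(Q,Q')+L\sqrt\xi\,\langle\nabla F(Q),G\rangle.\tag{4}$$
To see this, let $H$ have absolute value $G$ and the signs of $\nabla F(Q')-\nabla F(Q)$. We have
$$0\le D(Q+H,Q')=D(Q,Q')+D(Q+H,Q)-\langle\nabla F(Q')-\nabla F(Q),H\rangle,$$
and Proposition 1(2) bounds $D(Q+H,Q)$.

**Stored quantities.** By Proposition 1(3), the norms of $M(\hat V^s)^{1/2}v_e$ and $M(V_{Q^s})^{1/2}v_e$ differ by at most $\xi\sqrt{w_e}/8$. Squaring and using (1) gives $|\tilde c^s-c^s|\le\xi(c^s+w)$. Put
$$a^s=w+\sum_{u\in A(s)}c^u,\qquad\bar b=b(\bar P).$$
An edge with stamp $s$ then satisfies
$$\bar b_e+\tfrac12a^s_e\le\ell_e\le\bar b_e+2a^s_e,\qquad|\tilde c^s_e-c^s_e|\le\xi a^s_e\le2\xi\ell_e.\tag{5}$$
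Before each step, $\ell_e|P_e-\bar P_e|\le\sigma$. Also $\ell_e\ge\alpha/\bar P_e$ and $2\sigma\le\alpha\xi$. So along the whole segment traversed by a step,
$$|P-\bar P|\le\xi\bar P,\qquad|b(P)-\bar b|\le3\xi\bar b.\tag{6}$$
In particular $P$ stays positive, and hence stays in $\Pi$. Each step raises $B$ by at most $2\sigma$, so $B\le4$ during the epoch. Thus $P_e\ge\alpha\varepsilon U^{-4}/4$, and the polynomial bounds required by Fact 1 hold.

**Stamps.** After round $t<T$, all stamps belong to $A(t)$. Indeed, an edge of $R_t$ has stamp $t$. For $t^-<u<t$ we have $u^-\ge t^-$, hence $R_u\subseteq R_t$. An edge outside $R_t$ therefore keeps the stamp that it had after round $t^-$, and the claim follows by induction.

**Splitting the movement.** For $e\in R_t$, let $s_t(e)\in A(t-1)$ be its stamp at the start of round $t$. This is the last $s<t$ with $e\in R_s$, or $0$ if there is none. Write
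$$H^t=Q^t-Q^{t-1}=X^t+Y^t,$$
where $Y^t_e$ is the net change of $P_e$ during round $t$ after the first report of $e$ in that round. We set $Y^t_e=0$ if there is no such report. Both $X^t$ and $Y^t$ vanish outside $R_t$.

The change $Y^t_e$ occurs under stamp $t-1$. The change $X^t_e$ occurs under stamp $s_t(e)$, while $\bar P_e=Q^{t-1}_e$. By (5) and (6),
$$|X^t|\le\xi Q^{t-1},\qquad\langle a^{t-1},|Y^t|\rangle\le\frac{2\xi}T,\qquad\sum_{t}\sum_{e\in R_t}\Big(a_e^{s_t(e)}|X^t_e|+a^{t-1}_e|Y^t_e|\Big)\le2\xi.\tag{7}$$

**The induction.** Fix the number $t_0\ge1$ of complete rounds, and assume inductively that $F(Q^t)\le4$ for $t<t_0$. Define
$$z^t=\max\Big\{w,\max_{u\in A(t-1)}c^u\Big\},\qquad Z=\sum_{t\le t_0}\langle z^t,|X^t|+|Y^t|\rangle,$$
$$\mathcal E=\sum_{t\le t_0}\sum_{e\in R_t}|X^t_e|\sum_{u\in A(t-1),\ u>s_t(e)}|c^u_e-c^{u^-}_e| .$$
Consider $u\in A(t-1)$. If $u\le s_t(e)$, then $u\in A(s_t(e))$. Otherwise $|c^u_e-c_e^{s_t(e)}|$ is at most the inner sum in $\mathcal E$, by telescoping. So (7) gives
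$$Z\le2\xi+\mathcal E.\tag{8}$$

Since $T\ge d$, (7) also gives
$$V_{|H^t|}\preceq\xi V_{Q^{t-1}}+d\langle w,|Y^t|\rangle I\preceq2\xi(V_{Q^{t-1}}+I).$$
By Proposition 1(2), for $t\le t_0$,
$$F(Q^t)-F(Q^{t-1})\le\langle c^{t-1},H^t\rangle+2L\xi\langle z^t,|H^t|\rangle.\tag{9}$$
Let $1\le u\le t_0$ and $s\in\{0,u^-\}$. For $s<t\le u$ we have $s\in A(t-1)$, and hence $|c^{t-1}-c^s|\le z^t$. Subtracting $\langle c^s,H^t\rangle$ from (9) and summing gives
$$D(Q^u,Q^s)\le2\sum_{s<t\le u}\langle z^t,|H^t|\rangle .$$
Consequently
$$D(Q^{t_0},Q^0)\le2Z,\qquad\sum_{u\le t_0}D(Q^u,Q^{u^-})\le2hZ.\tag{10}$$

We now group the terms of $\mathcal E$ by $u$. For a given pair $(u,e)$, at most one $t$ contributes: since $s_t(e)<u<t$, it must be the first $t>u$ with $e\in R_t$. Put $G^u_e=|X^t_e|$ if this $t$ contributes, and $G^u_e=0$ otherwise. In the first case $Q^u_e=Q^{t-1}_e$. Therefore
$$G^u\le\xi Q^u,\qquad\mathcal E=\sum_{1\le u<t_0}\langle|c^u-c^{u^-}|,G^u\rangle,\qquad\sum_u\langle c^u,G^u\rangle\le hZ .$$
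Apply (4) with $Q=Q^u$, $Q'=Q^{u^-}$ and $G=G^u/\sqrt\xi$. Together with (10), this yields
$$\mathcal E\le2h\sqrt\xi\,Z+Lh\sqrt\xi\,Z\le3\delta Z.$$
Combining this with (8), we get
$$Z\le4\xi,\qquad\mathcal E\le12\delta\xi.\tag{11}$$
By (9), $F(Q^{t_0})\le3+2Z\le4$, which completes the induction. The other two claims follow from (10) and from $w\le z^t$. □

## C. Proof of Proposition 3

**Complete epochs.** Take $t_0=T$, so that $Q^T$ is the current plan. Sum (9) over $t$, and replace $c_e^{t-1}$ by $c_e^{s_t(e)}$ in the terms involving $X^t_e$. The replacement costs at most $\mathcal E$. We obtain
$$F(Q^T)-F(Q^0)\le\sum_{\text{steps }\Delta}\ \sum_ec_e^{s(e)}\Delta_e+\mathcal E+2L\xi Z,$$
where $s(e)$ is the stamp at the time of the step. For each step, (5) and (6) give
$$\sum_ec_e^{s(e)}\Delta_e+B(P+\Delta)-B(P)\le\langle g,\Delta\rangle+5\xi\langle\ell,|\Delta|\rangle\le(-\kappa\gamma+5\xi)\sigma .$$
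There are $\xi/\sigma$ steps, so by (11),
$$\Phi(Q^T)-\Phi(Q^0)\le(-\kappa\gamma+5\xi+12\delta+8L\xi)\xi\le-\kappa\gamma\xi/2 .$$
Thus every epoch starts with $\Phi\le3$, and there are at most $6/(\kappa\gamma\xi)=\hat O(1)$ complete epochs.

**The last epoch.** Suppose that Step returns a certificate in round $t$, at the plan $P$. Applying it to $\Delta=P'-P$ gives
$$\langle g+\gamma\ell,P'\rangle\ge\langle g-\gamma\ell,P\rangle\qquad\text{for all }P'\in\Pi.\tag{12}$$

We first bound the left side. All stamps belong to $A(t-1)$. By Proposition 2, we may apply Proposition 1(4) with $\eta=8\xi$. So $M(\hat V^s)\preceq(1+2\varepsilon)\bar M$ for all $s\in A(t-1)$. Using (1), $\gamma h=\varepsilon$ and $\gamma w_e\le\varepsilon|v_e|^2/d$, we get
$$g+\gamma\ell\le(1+O(\varepsilon))\,C^{M^\circ}-\bar b/2.\tag{13}$$

For the right side, put $Q=Q^{t-1}$, and define $Y$ for the unfinished round as in Section B. Then $|P-Q|\le\xi Q+|Y|$ and $\langle a^{t-1},|Y|\rangle\le2\xi/T$. It follows that $f(|Y|)\le d\langle a^{t-1},|Y|\rangle\le2\xi$, and so $f(P)\le5$. Hence
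$$\gamma\langle a^{t-1},P\rangle\le\gamma(h+2)f(P)=O(\varepsilon).$$
Since $a^s\le a^{t-1}$ for $s\in A(t-1)$, (5) now gives
$$\langle g-\gamma\ell,P\rangle\ge(1-\xi)\sum_ec_e^{s(e)}Q_e-2\langle\bar b,P\rangle-O(\varepsilon).\tag{14}$$

Every edge satisfies $Q_e=Q_e^{s(e)}$, so
$$\sum_ec_e^{s(e)}Q_e\ge\langle c^0,Q\rangle-\sum_{s\in A(t-1)}\langle|c^s-c^0|,Q^s\rangle .$$
By (4) with $G=\sqrt\xi\,Q^s$ and Proposition 2, each term of the last sum is at most $8\sqrt\xi+4L\sqrt\xi$. The sum is therefore at most $12\delta$. By (11) and Proposition 1(1),
$$\langle c^0,Q\rangle\ge\langle c^0,Q^0\rangle-4\xi\ge f(Q^0)-\varepsilon-4\xi .$$

Next we bound the barrier term. If $\bar P_e\ge\varepsilon U^{-4}$, then $\bar b_e\bar P_e\le2\alpha$. Otherwise $\bar b_e\bar P_e\le\varepsilon\bar b_eP_e^{\rm in}$. With (6), this gives $\langle\bar b,P\rangle\le4\alpha N+2\varepsilon\langle\bar b,P^{\rm in}\rangle$.

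Substituting these bounds into (12)–(14), we find that for all $P'\in\Pi$,
$$(1+O(\varepsilon))\langle C^{M^\circ},P'\rangle\ge f(Q^0)-O(\varepsilon)+\tfrac12\langle\bar b,P'-8\varepsilon P^{\rm in}\rangle .$$
Choose $P'=(1-8\varepsilon)P^*+8\varepsilon P^{\rm in}$, where $P^*$ is optimal for the cost $C^{M^\circ}$. The last term is then nonnegative. Since $\mathrm{OT}(C^{M^\circ})\le\langle C^{M^\circ},P^{\rm in}\rangle\le2$, we conclude that
$$f(Q^0)\le\mathrm{OT}(C^{M^\circ})+O(\varepsilon).$$
Finally, (1) gives $f(Q^0)\le\lambda'\le f(Q^0)+\xi$.

**Time.** An epoch has at most $TJ\le2/\alpha+T=\hat O(N)$ steps, and hence $\hat O(N)$ reports. Each report contributes to at most $h$ sets $R_t$, and each refresh evaluates at most $h$ entries of the estimates. The arrays $Q^t$ are stored through their changes. The stated bound follows from Fact 1 and Proposition 1(4). □

## D. Proof of Proposition 4

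We use two standard facts.

- *Matrix Bernstein* (Tropp, 2012). Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|_\infty\le\tau$ and $\|\sum_i\mathbb EX_i^2\|_\infty\le\nu$. Then $\Pr(\|\sum_iX_i\|_\infty>y)\le2d\exp(-y^2/(2\nu+2\tau y/3))$.
- *Random projection* (Johnson & Lindenstrauss, 1984). A normalized Gaussian matrix with $O(\eta^{-2}\log N)$ rows preserves the squared norms of $N^{O(1)}$ fixed vectors within a factor $1\pm\eta$, with failure probability any prescribed inverse polynomial in $N$.

Each use below draws fresh randomness and is analyzed conditionally on the past. If the earlier estimates are valid, Proposition 2 applies to $Q^t$. A union bound over the polynomially many uses then gives the stated probability.

**Sampling.** Let $G\ge0$ with $f(G)\le4$. Draw $s=\lceil d\langle w,G\rangle/\tau\rceil$ independent edges with probabilities $\pi_e\propto w_eG_e$. Let $\mathrm{Sam}(G)$ be the sum of $G_ev_ev_e^T/(s\pi_e)$ over the draws, which is zero if $s=0$.

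The mean of $\mathrm{Sam}(G)$ is $V_G$. Each summand lies between $0$ and $\tau I$, so the variance parameter is at most $\tau\|V_G\|_\infty\le4\tau/r$. Take $\tau=c'r\zeta^2/(h^2\log N)$ for a small constant $c'$. By matrix Bernstein, with the required probability,
$$\|\mathrm{Sam}(G)-V_G\|_\infty\le\zeta/(4h).$$
Since $r\zeta^2=\xi^2/(64L^2d)$, we have $1/\tau=\hat O(d)$.

**General case.** Set $\hat V^0=\mathrm{Sam}(Q^0)+\zeta I/2$ and
$$\hat V^t=\hat V^{t^-}+\mathrm{Sam}\big((Q^t-Q^{t^-})_+\big)-\mathrm{Sam}\big((Q^t-Q^{t^-})_-\big).$$
The two arguments are bounded by $Q^t$ and $Q^{t^-}$ respectively, so the sampling bound applies. At most $2h$ sampling errors enter $\hat V^t$, which proves the first part of (1).

The difference $Q^t-Q^{t^-}$ is supported on $R_t$, and $\sum_t|R_t|=\hat O(N)$. By Proposition 2,
$$\langle w,Q^0\rangle+\sum_t\langle w,|Q^t-Q^{t^-}|\rangle\le6+4h\xi .$$
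So an epoch draws $O(d/\tau+T)=\hat O(d^2)$ edges, and adding their outer products costs $\hat O(d^4)$.

For each $t$, compute $\Gamma M(\hat V^t)^{1/2}$, where $\Gamma$ is a random projection of accuracy $\xi/4$, and apply it to the $m+n$ points. This takes time $\hat O(d^3+(m+n)d)$ per round, and there are fewer than $2d$ rounds. The array
$$\tilde c^t_e=C_e+\big|\Gamma M(\hat V^t)^{1/2}(x_i-y_j)\big|^2$$
satisfies the second part of (1), and each of its entries takes time $\hat O(1)$.

**Integer $q$.** Keep the numbers $w_eQ^t_e$ in a binary tree of partial sums. In each round, draw a new sample and set $\hat V^t=\mathrm{Sam}(Q^t)+\zeta I/2$, represented by its $\hat O(d^2)$ weighted edges.

Write $\hat W=\hat V^t+\varepsilon I=K^TK$, where the rows of $K$ are the rescaled sampled displacements, followed by a multiple of the identity. Each displacement is a difference of two data points. Hence $K$ and $K^T$ can be applied to a vector in time $\hat O(d^2+(m+n)d)$.

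We have $\hat W^j=K_j^TK_j$, with $K_j=\hat W^{j/2}$ for even $j$ and $K_j=K\hat W^{(j-1)/2}$ for odd $j$. Moreover,
$$v_e^TM(\hat V^t)v_e=r\,|K_{q-1}v_e|^2\big/\big(\|K_q\|_2^2\big)^{1/p}.$$
Random projections of $K_{q-1}$ and $K_q$ of accuracy $\xi/20$ therefore give (1). Computing them takes $\hat O(1)$ applications of $K$ and $K^T$, because $q\le q_0$. The total over the epoch is $\hat O(N+d^3+(m+n)d^2)$.

Only the at most $h$ matrices used in the output must be formed explicitly. Each takes $d$ applications of $K$ and $K^T$. Since $d\le m+n$, the claimed bound follows. □

## E. Proof of Theorem 1

It suffices to reach error $O(\varepsilon)\max\{\mathrm{RKP},\lambda_0/U\}$ for small $\varepsilon$, and then to rescale $\varepsilon$ and $U$ by constants. We may assume $\lambda_0>0$.

**Normalization.** If $d>m+n$, restrict to the span of the points, at cost $O((m+n)d^2)$. Add zero coordinates if necessary to ensure $d\ge2$. Case (K) with $k\ge d$ is case (S) with $p=\infty$.

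If $q>q_0$, replace $q$ by $q_0$. If $p>q_0$, replace $p$ by $q_0$. This changes $1/p$ by at most $\varepsilon/\log d$, so each of the old and new Schatten balls contains $e^{-\varepsilon}$ times the other. Multiplying the final matrix by $e^{-\varepsilon}$ restores feasibility, at a relative loss $O(\varepsilon)$. An exponent $q\in\{2,3,\dots\}\cup\{\infty\}$ is an integer after this replacement.

Multiplying the points by $s$ and dividing $\mathcal M$ by $s^2$ leaves all costs unchanged. So we may give $r$ its normalized value. One random projection computes $w$ in time $\hat O(N+(m+n)d)$. It also gives
$$\bar\lambda=\max_e(C_e+rdw_e)\in[\lambda_0,2\lambda_0].$$

**Finding the scale.** We maintain a plan $P$ and a number $\lambda\in[\bar\lambda/(2U),\bar\lambda]$ with $f(P)\le\lambda$. Initially $P$ is the product coupling $P^\otimes$ and $\lambda=\bar\lambda$. Put
$$P^{\rm in}=(1-\lambda/\bar\lambda)P+(\lambda/\bar\lambda)P^\otimes .$$
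Then $f(P^{\rm in})\le2\lambda$ and $P^{\rm in}\ge U^{-4}$. Dividing $C$ and $w$ by $\lambda$, and the points by $\sqrt\lambda$, puts us in the normalized setting. In the original units, Propositions 3 and 4 give $P'\in\Pi$, $M\in\mathcal M$ and $\lambda'$ with
$$f(P')\le\lambda'\le\mathrm{OT}(C^M)+O(\varepsilon)\lambda .$$

If $\lambda'\le\lambda/2$ and $\lambda>\bar\lambda/U$, repeat with $(P',\lambda/2)$. Otherwise return $(P',M)$. There are $O(\log U)$ repetitions.

At the end, either $\lambda\le2\lambda_0/U$, or $\lambda/2<\mathrm{RKP}+O(\varepsilon)\lambda$ and hence $\lambda\le4\,\mathrm{RKP}$. In both cases the gap $O(\varepsilon)\lambda$ has the required size. The running time and the success probability follow from Propositions 3 and 4. □

## F. Proof of Proposition 5

Let $u_0,\dots,u_{d-1}$ be the standard basis, and put
$$\mathcal S=\{u_i+(j/d)u_0:1\le i<d,\ 0\le j\le d\}.$$
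Take $\mu_1$ uniform on $\mathcal S\cup\{0\}$ and $\mu_2$ uniform on $\mathcal S\cup\{u_0\}$. Both have $n=d^2$ atoms, and $\mathrm{RKP}>0$ because $\mu_1\ne\mu_2$.

For each $i\ge1$, consider the matching that shifts along
$$0\to u_i\to u_i+u_0/d\to\dots\to u_i+u_0\to u_0$$
and fixes all other points. It has $nV_P=2u_iu_i^T+u_0u_0^T/d$. The average of these $d-1$ plans has $nV_P\preceq(4/d)I$. Therefore $n\,\mathrm{RKP}\le4d^{-1/p}$.

Every vertex of $\Pi$ is a matching, and it sends $0$ to a point with some coordinate equal to $1$. For a mixture $P$ of $t$ vertices, choose one such coordinate for each vertex, and let $E$ be the orthogonal projection onto the chosen coordinates. Then $n\langle E,V_P\rangle\ge1$ and $\|E\|_p\le t^{1/p}$. Hence $nf(P)\ge t^{-1/p}$, which proves the proposition. □
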